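# Finite-Sample Binary Hypothesis Testing under Local Privacy: How Many Raw Samples Match $n$ Private Ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simple binary hypothesis testing on finite alphabets from $n$ users under pure $\epsilon_{\rm dp}$-local differential privacy, allowing full interaction. Bruno, Vandenbroucque and Esposito showed that their Rényi converse applies to privatised data with $n$ replaced by $(1-e^{-\epsilon_{\rm dp}})n$. We determine how far this can be improved. Let $m_n(\varepsilon)$ be the least number of raw samples that, for every pair of hypotheses, does as well at Type I level $\varepsilon$ as every private protocol. We prove that $m_n(\varepsilon)\le\lceil(1-e^{-\epsilon_{\rm dp}})n\rceil$ for all $n$ and $\varepsilon$, with equality whenever $\varepsilon<(1+e^{-\epsilon_{\rm dp}})^{-n}$. For fixed $\epsilon_{\rm dp}$ and $\varepsilon=e^{-nr}$, we compute the limit of $m_n(\varepsilon)/n$ for every $r>0$. It tends to $\tanh^2(\epsilon_{\rm dp}/2)$ as $r\downarrow0$ and first reaches $1-e^{-\epsilon_{\rm dp}}$ at $r=\log(1+e^{-\epsilon_{\rm dp}})$. When both errors are bounded away from one, $(\tanh^2(\epsilon_{\rm dp}/2)+o(1))n$ raw samples suffice, uniformly over all pairs and however small the errors are. These results give sharp lower bounds on the private sample complexity in terms of the non-private one.

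## I. Introduction

Suppose that $n$ users hold independent observations from $P$, and an analyst must choose between $H_0:P=P_0$ and $H_1:P=P_1$. With access to the observations, the least Type II error compatible with a Type I error of at most $\varepsilon$ is denoted $\beta_n(\varepsilon)$. Under $\epsilon_{\rm dp}$-local differential privacy (LDP) the analyst sees only randomised messages, and the optimum is denoted $\beta_n^{\rm LDP}(\varepsilon)$.

Bruno, Vandenbroucque and Esposito [1] bound $\beta_n(\varepsilon)$ from below using Rényi divergences of order above one. Using the contraction results of [2], [3], they show that their bound holds for independently privatised observations once $n$ is replaced by $(1-e^{-\epsilon_{\rm dp}})n$ [1, Corollaries 6 and 7].

This leaves two questions. The first is whether the substitution is valid for the optimal error itself, and not only for one bound on it. The second is whether the factor is right. It is about $\epsilon_{\rm dp}$ at high privacy, whereas the Kullback–Leibler (KL) divergence contracts by $\tanh^2(\epsilon_{\rm dp}/2)\approx\epsilon_{\rm dp}^2/4$ [4]. Both questions concern the integer
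$$m_n(\varepsilon):=\min\{m\ge0:\ \beta_m(\varepsilon)\le\beta_n^{\rm LDP}(\varepsilon)\text{ for every finite alphabet and every pair }P_0,P_1\}.$$

### A. Contributions

- We prove $m_n(\varepsilon)\le\lceil(1-e^{-\epsilon_{\rm dp}})n\rceil$ at every sample size and level. For small $\varepsilon$, this cannot be lowered by even one sample.
- For fixed $\epsilon_{\rm dp}$, we determine $\lim_n m_n(e^{-nr})/n$ for every $r>0$, and the corresponding limit for constant or subexponentially decaying levels. The factor of [1] is optimal exactly when $r\ge\log(1+e^{-\epsilon_{\rm dp}})$.
- We show that any factor above $\tanh^2(\epsilon_{\rm dp}/2)$ suffices for large $n$ when both errors are bounded away from one, with no loss in either error.
- We find the least private sample complexity compatible with a given non-private one. The answer is exact for unrestricted errors and sharp to first order for errors bounded away from one.

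Section II reviews related work and Section III defines the model. Section IV gives the exact converse, Section V the phase transition, and Section VI the consequences for sample complexity. Proofs are in the appendices.

## II. Related Work

Statements about the effective sample size under LDP usually refer to a particular lower-bound method. Duchi, Jordan and Wainwright [5] obtained $4\epsilon_{\rm dp}^2n$ in Le Cam's and Fano's methods for small $\epsilon_{\rm dp}$. Asoodeh, Aliakbarpour and Calmon [6] obtained $(1-e^{-\epsilon_{\rm dp}})n$ in Le Cam's method. Asoodeh and Zhang [4] found the sharp KL contraction constant. Vandenbroucque, Esposito and Gastpar showed that binary randomised response gives the sharp constant at every Rényi order [3, Theorem 14]. These results compare divergences, whereas we compare optimal errors.

Private and non-private sample complexities have been studied up to constant factors in [7], [8], and under full interaction in [9]. Optimal mechanisms for a given pair are described in [10], [11].

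Two known results come closest to Theorem 1. Mu, Pomatto, Strack and Tamuz [13] show that Rényi inequalities generically imply Blackwell dominance [12] in large samples, but the required sample size depends on the pair. The blanket decomposition [14] simulates $n$ independent private messages exactly from a $\mathrm{Binomial}(n,1-e^{-\epsilon_{\rm dp}})$ number of raw samples, but this number can be as large as $n$. Theorem 1 shows that, for two hypotheses, its mean rounded up always suffices.

Several of our tools are classical. Comparing experiments through slopes of power functions along a family with monotone likelihood ratio goes back to Lehmann [15] and Torgersen [16]. We also use extremal two-point laws for Chebyshev systems [17] and McLeish's method for the central limit theorem [18]. Reductions to binary inputs are known for contraction coefficients [19], [2]. Ours must also respect a constraint on the divergence, which requires a different argument.

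## III. Preliminaries and Notation

The alphabet $\mathcal X$ is finite, and no constant depends on its size. The laws $P_0,P_1$ are mutually absolutely continuous, so we may take them to have full support. Tests may be randomised. The *size* of a test is its Type I error, and its *power* is one minus its Type II error. Logarithms are natural, and $d(\cdot\|\cdot)$ is the binary KL divergence.

Fix $0<\epsilon_{\rm dp}<\infty$ and put
$$\eta=1-e^{-\epsilon_{\rm dp}},\quad t=\tanh\frac{\epsilon_{\rm dp}}2,\quad q=\frac1{1+e^{\epsilon_{\rm dp}}},\quad B=e^{\epsilon_{\rm dp}}-1,\quad r_c=\log(1+e^{-\epsilon_{\rm dp}}).$$

**Definition 1.** A *protocol* with $n$ users is a channel from $\mathcal X^n$ to a finite set of transcripts, of the form
$$W(y\mid x_1,\dots,x_n)=\prod_{i=1}^n\ell_{i,y}(x_i),\qquad 0<\ell_{i,y}(x)\le e^{\epsilon_{\rm dp}}\ell_{i,y}(x')\quad\text{for all }i,y,x,x'.$$
We write $W_P$ for the law of the transcript under inputs drawn from $P^n$.

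This includes the independent channels of [1]. It also includes every fully interactive LDP protocol [9] with finitely many transcripts: the probability of a transcript factorises over the users, and privacy is the stated bound on each factor. The quantity $\beta_n^{\rm LDP}(\varepsilon)$ is the infimum over all protocols and all tests of size at most $\varepsilon$.

Binary randomised response flips a bit with probability $q$. It maps $\mathrm{Bern}(p)$ to $\mathrm{Bern}(\tilde p)$, where
$$\tilde p:=q+tp.$$
All our lower bounds on $m_n$ use only this mechanism, so the theorems also hold in the model of [1].

## IV. An Exact Finite-Sample Converse

The results of this section are proved in Appendix A.

**Theorem 1.** For every pair $P_0,P_1$, every $n\ge1$ and every $\varepsilon\in(0,1)$,
$$\beta_n^{\rm LDP}(\varepsilon)\ \ge\ \beta_{\lceil\eta n\rceil}(\varepsilon).$$
Moreover, $m_n(\varepsilon)=\lceil\eta n\rceil$ whenever $\varepsilon<e^{-nr_c}$.

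Every non-private converse therefore becomes a private one. The theorem also gives a finite-sample meaning to the contraction coefficient of the Rényi divergence of order infinity. For a channel $T$ between finite alphabets, this coefficient is [2, Theorem 5]
$$\eta_\infty(T)=1-\min_{x,x',y:\ T(y|x)>0}\frac{T(y|x')}{T(y|x)}.$$

**Corollary 1.**

(a) For every pair and every protocol with $n$ users, some channel maps $P_j^{\lceil\eta n\rceil}$ to $W_{P_j}$ for both $j=0,1$.

(b) For every $T$, the least $m$ such that, for every pair, some channel maps $P_j^m$ to $(TP_j)^n$ for both $j=0,1$ is $\lceil n\eta_\infty(T)\rceil$.

**Remark 1.** The channel depends on the pair. Applying (a) to $k$ independent copies of a protocol and letting $k\to\infty$ gives $D_\lambda(W_{P_1}\|W_{P_0})\le\eta nD_\lambda(P_1\|P_0)$ at every Rényi order $\lambda$. This recovers the inequality behind [1, Corollary 6].

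## V. Phase Transition of the Equivalent Sample Size

We now consider $\varepsilon_n=e^{-nr}$. For $p\in(0,1)$ and $z\ge0$, let
$$K(p,z)=d\big(p+p(1-p)z\,\big\|\,p\big),\qquad J(p,r)=\max\{z\ge0:K(p,z)\le r\},$$
with $K(p,z)=\infty$ for $z>1/p$. Define
$$\kappa(r):=\inf\big\{\kappa>0:\ \kappa J(p,r/\kappa)\ge tJ(\tilde p,r)\text{ for all }p\in(0,1)\big\}.\tag{1}$$
This formula compares $\kappa n$ raw bits with $n$ randomised ones. The next theorem shows that neither larger alphabets nor interaction change the limit. Its proof is in Appendices B and D.

**Theorem 2.** For every $r>0$,
$$\lim_{n\to\infty}\frac{m_n(e^{-nr})}{n}=\kappa(r).$$
If $\limsup\varepsilon_n<1$ and $\log(1/\varepsilon_n)=o(n)$, then $m_n(\varepsilon_n)/n\to t^2$.

To make (1) more explicit, put $\kappa_*(r)=tJ(1-q,r)$. This equals $\eta$ for $r\ge r_c$. For $r<r_c$,
$$\kappa_*(r)=\eta\,(1-s/q),\qquad\text{where }s\in(0,q)\text{ solves }d(s\|q)=r.$$

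**Proposition 1.** The function $\kappa$ is nondecreasing and tends to $t^2$ as $r\downarrow0$. It equals $\eta$ if and only if $r\ge r_c$. For every $r>0$,
$$\max\{t^2,\kappa_*(r)\}\le\kappa(r)\le\max\{2t^2,\kappa_*(r)\}.$$

The proof is in Appendix B. In particular, $\kappa(r)=\kappa_*(r)$ whenever $\kappa_*(r)\ge2t^2$. For $\epsilon_{\rm dp}=0.1$, this covers all $r\ge0.002$, while $r_c\approx0.644$.

The next theorem, proved in Appendix C, shows that a factor above $t^2$ is needed only in the strong-converse regime, where one error tends to one.

**Theorem 3.** Let $\kappa'>t^2$ and $\gamma\in(0,1)$. There is $n_0=n_0(\kappa',\gamma,\epsilon_{\rm dp})$ such that the following holds for all $n\ge n_0$, all pairs and all $\varepsilon,\delta\in(0,1-\gamma]$. If a protocol with $n$ users admits a test with Type I error at most $\varepsilon$ and Type II error at most $\delta$, then so do $\lceil\kappa'n\rceil$ raw samples.

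## VI. Sample Complexity

For $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, let $n(\varepsilon,\delta)$ and $n^{\rm LDP}(\varepsilon,\delta)$ be the least numbers of raw samples and of users that attain these errors. The following is proved in Appendix E.

**Corollary 2.** Let $P_0\ne P_1$.

(a) For all such $\varepsilon,\delta$,
$$n^{\rm LDP}(\varepsilon,\delta)\ge\left\lfloor\frac{n(\varepsilon,\delta)-1}{1-e^{-\epsilon_{\rm dp}}}\right\rfloor+1.$$
For every $k\ge1$, equality holds for some Bernoulli pair and some $\varepsilon,\delta$ with $n(\varepsilon,\delta)=k$.

(b) For every $\gamma\in(0,1)$ there is $C=C(\gamma,\epsilon_{\rm dp})$ such that, whenever $\varepsilon,\delta\le1-\gamma$,
$$n^{\rm LDP}(\varepsilon,\delta)\ge\big(\coth^2(\epsilon_{\rm dp}/2)-\gamma\big)\,n(\varepsilon,\delta)-C.$$
The constant $\coth^2(\epsilon_{\rm dp}/2)$ cannot be increased.

### A. Comparison with existing results

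The bound in [1, Corollary 7] multiplies a Rényi lower bound on $n(\varepsilon,\delta)$ by $1/\eta$. That lower bound can be far from $n(\varepsilon,\delta)$, since very rare letters can make the divergences of order above one arbitrarily large in both directions. Corollary 2 uses $n(\varepsilon,\delta)$ itself.

Part (a) shows that $1/\eta$ is the best factor valid at all error levels. Part (b) gives the best factor when the errors are bounded away from one. At $\epsilon_{\rm dp}=0.1$, the two are about $10.5$ and $400.7$.

## VII. Conclusion

Up to rounding, the substitution $n\mapsto(1-e^{-\epsilon_{\rm dp}})n$ of [1] is valid for the optimal Type II error at every sample size. It is exact for Type I exponents above $r_c$, and below $r_c$ the best asymptotic factor is the smaller number $\kappa(r)$.

These results describe the least possible cost of privacy over all pairs. A particular pair may pay much more, and we do not address the pair-dependent threshold conjectured in [1]. We leave open the second-order behaviour of $m_n$ below $r_c$ and the analogue of Theorem 1 for three or more hypotheses.

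## Appendix A. Proofs for the Exact Converse

### A. Slopes of power functions

For a law $P$ of full support, write $\langle f,g\rangle=\mathbb E_P[fg]$ and define the polytope
$$\mathcal V_P=\{v:\ \mathbb E_Pv=0,\ \ 1+v(x)\le e^{\epsilon_{\rm dp}}(1+v(x'))\text{ for all }x,x'\}.$$
Its elements satisfy $-\eta\le v\le B$, and hence $|v|\le B$. Given a protocol, draw $Y\sim W_P$ and put
$$v_i=\frac{\ell_{i,Y}}{\mathbb E_P\ell_{i,Y}}-1\in\mathcal V_P.$$
Since $W$ is a channel, $\mathbb E\prod_{i}(1+v_i(x_i))=1$ for all $x_1,\dots,x_n$. Averaging some of the $x_i$ over $P$ gives the same identity for every sub-product. Inclusion–exclusion then yields
$$\mathbb E\prod_{i\in S}v_i(x_i)=0\qquad\text{for every nonempty }S\subseteq\{1,\dots,n\}.\tag{2}$$
In particular, for any $f$, the variables $\langle v_i,f\rangle$ are centred and uncorrelated.

For $\mathbb E_Pf=0$, define
$$I_m(u;f)=\max\Big\{\mathbb E_{P^m}\Big[\psi\sum_{j=1}^mf(X_j)\Big]:\ 0\le\psi\le1,\ \mathbb E_{P^m}\psi=u\Big\}.$$
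The maximum is attained by thresholding $\sum_jf(X_j)$. It is nonnegative and $m\|f\|_\infty$-Lipschitz in $u$.

We say that *$m$ dominates $n$ at level $u$* if
$$\mathbb E\Big[\phi(Y)\sum_{i=1}^n\langle v_i,f\rangle\Big]\le I_m(u;f)\tag{3}$$
for every alphabet, every $P$, every centred $f$, every protocol with $n$ users and every test $\phi$ with $\mathbb E\phi(Y)=u$.

**Lemma 1.** Suppose that $m$ dominates $n$ at all levels in $[a,b]$, where $0<a<b<1$. If a private test with $n$ users has size at most $a$ and power at least $b$, then so does a test on $m$ raw samples.

*Proof.* For $\theta\in[0,1]$, let $P_\theta\propto P_0^{1-\theta}P_1^\theta$. Let $f_\theta$ be $\log(P_1/P_0)$ centred under $P_\theta$, and put $g(\theta)=\mathbb E_{W_{P_\theta}}\phi$. Differentiating $W_{P_\theta}(y)=\prod_i\mathbb E_{P_\theta}\ell_{i,y}$ shows that $g'(\theta)$ is the left side of (3) with $P=P_\theta$ and $f=f_\theta$.

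Choose $\theta_0<\theta_1$ with $g(\theta_0)=a$, $g(\theta_1)=b$ and $g\in[a,b]$ in between. Let $\psi$ be the likelihood-ratio test on $m$ samples with $\mathbb E_{P_{\theta_0}^m}\psi=a$, and put $G(\theta)=\mathbb E_{P_\theta^m}\psi$. This test thresholds $\sum_jf_\theta(X_j)$ for every $\theta$, so
$$G'(\theta)=I_m(G(\theta);f_\theta)\ge0.$$
On $[\theta_0,\theta_1]$ we have $g'\le I_m(g;f_\theta)$, and hence $(g-G)'\le m\max_\theta\|f_\theta\|_\infty\,|g-G|$. Since $g(\theta_0)=G(\theta_0)$, Grönwall's inequality gives $g\le G$ on this interval. Thus $G(0)\le G(\theta_0)=a$ and $G(1)\ge G(\theta_1)\ge b$. ∎

### B. Proof of Theorem 1

Let $m=\lceil\eta n\rceil\le n$. By Lemma 1, the inequality follows if $m$ dominates $n$ at every level.

Given $Y$, draw $X_1',\dots,X_n'$ independently from the laws $(1+v_i/\eta)P$. These are probability laws because $v_i\ge-\eta$. Expanding the product and using (2), we find that the unconditional law of $(X'_1,\dots,X'_n)$ is $P^n$. Moreover, $\langle v_i,f\rangle=\eta\,\mathbb E[f(X_i')\mid Y]$.

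For each set $S$ of $m$ indices, $\mathbb E[\phi\mid X'_S]$ is a test on $m$ raw samples with mean $u$. Hence $\mathbb E[\phi\sum_{i\in S}f(X_i')]\le I_m(u;f)$. Averaging over $S$ gives
$$\mathbb E\Big[\phi\sum_i\langle v_i,f\rangle\Big]=\eta\,\mathbb E\Big[\phi\sum_if(X_i')\Big]\le\frac{\eta n}mI_m(u;f)\le I_m(u;f).$$

For sharpness, let all users apply a channel $T$ with $T(y|x')=(1-\eta)T(y|x)$ for some $x,x',y$, and suppose $\varepsilon<T(y|x)^n$. Randomised response has this property with $T(y|x)=e^{-r_c}$. Let $P_0,P_1$ be supported on $\{x,x'\}$, with $P_0(x)=p$ and $P_1(x)=p+\Delta$, where $\Delta>0$.

For $p$ close to one, there is a test of size $\varepsilon$ that rejects only when every output is $y$. Its power is
$$\varepsilon\Big(1+\frac{\eta\Delta}{1-\eta+\eta p}\Big)^n.$$
A test of size at most $\varepsilon$ on $m$ raw samples has power at most $\varepsilon(1+\Delta/p)^m$. If $m<\eta n$, taking $p$ close to one and then $\Delta$ small makes the private power strictly larger. ∎

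### C. Proof of Corollary 1

Blackwell's theorem for two hypotheses [12] states that one pair of laws can be mapped to another by a channel if and only if its optimal Type II error is no larger at every level. This gives (a).

If $0<\eta_\infty(T)<1$, then $T$ is locally private with $\eta=\eta_\infty(T)$, so (a) gives sufficiency in (b). Sufficiency is trivial when $\eta_\infty(T)\in\{0,1\}$. Necessity follows from the preceding example, which also works for $\eta=1$. ∎

## Appendix B. Lower Bounds and the Function $\kappa$

Let $\Phi(w)=w\log w-w+1$ for $w\ge0$, and $\Phi(w)=\infty$ for $w<0$. Then
$$K(p,z)=p\,\Phi(1+(1-p)z)+(1-p)\,\Phi(1-pz).\tag{4}$$
Call $\kappa$ *admissible for $r$* if it satisfies the condition in (1). Equivalently,
$$\kappa K\big(p,\,tJ(\tilde p,r)/\kappa\big)\le r\qquad\text{for all }p\in(0,1).\tag{5}$$
The function $J$ is continuous, and $\kappa J(p,r/\kappa)$ is nondecreasing in $\kappa$ by convexity of $K(p,\cdot)$. Admissibility is therefore preserved under increasing $\kappa$ and under positive limits.

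### A. Lower bounds in Theorem 2

Consider $\mathrm{Bern}(p)$ against $\mathrm{Bern}(p+\Delta)$ with $\Delta>0$. The optimal test $\psi$ of size $\varepsilon$ on $m$ samples thresholds the number $N$ of ones and does not depend on $\Delta$. The derivative of its power at $\Delta=0$ is
$$\frac{\mathbb E[\psi\,(N-mp)]}{p(1-p)}.$$

Take $m=\lfloor\kappa n\rfloor$ and $\varepsilon=e^{-nr}$. For $p<s<1$ we have $\Pr(N\ge sm)=e^{-md(s\|p)+o(m)}$. Hence, conditionally on rejection, $N/m$ converges in probability to $\max\{s\le1:d(s\|p)\le r/\kappa\}$. The derivative is therefore $n\varepsilon(\kappa J(p,r/\kappa)+o(1))$. For $n$ randomised responses, the same calculation gives $n\varepsilon(tJ(\tilde p,r)+o(1))$.

If $\kappa$ is not admissible, the private derivative is strictly larger for some $p$ and all large $n$. Taking $\Delta$ small for each such $n$ gives $m_n(e^{-nr})>\lfloor\kappa n\rfloor$. Thus $\liminf m_n(e^{-nr})/n\ge\kappa(r)$. Theorem 1 now also gives $\kappa(r)\le\eta$.

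For subexponential $\varepsilon_n$, take $p=1/2$ and $\kappa<t^2$. The ratio of the private derivative to the raw one tends to $t/\sqrt\kappa>1$. Along subsequences where $\varepsilon_n$ has a positive limit, this follows from the central limit theorem. Where $\varepsilon_n\to0$, it follows from binomial moderate deviations, which give
$$\mathbb E[\psi\,(2N-m)]\sim\varepsilon_n\sqrt{2m\log(1/\varepsilon_n)}.$$
Hence $\liminf m_n(\varepsilon_n)/n\ge t^2$. ∎

### B. Proof of Proposition 1

**Lemma 2.** Let $0<r\le r_c$, and let $\kappa\in[t^2,1)$ be admissible for $r$. Then, for all $p\in(0,1)$,
$$\kappa K(p,tz/\kappa)\le K(\tilde p,z)\qquad\text{for }0\le z\le J(\tilde p,r),$$
with strict inequality in the interior of this interval.

*Proof.* Put $z_*=J(\tilde p,r)$. Since $K(\tilde p,1/\tilde p)=\log(1/\tilde p)>r_c$, we have $K(\tilde p,z_*)=r$. Let $F(z)$ be the left side minus the right side. Then $F(0)=F'(0)=0$, and $F(z_*)\le0$ by (5).

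From (4),
$$\partial_z^2K(p,z)=\Big[\Big(\frac1{1-p}+z\Big)\Big(\frac1p-z\Big)\Big]^{-1}.\tag{6}$$
So $F''(z)$ has the sign of
$$\Big(\frac1{1-\tilde p}+z\Big)\Big(\frac1{\tilde p}-z\Big)-\frac1\kappa\Big(\frac\kappa{t(1-p)}+z\Big)\Big(\frac\kappa{tp}-z\Big).$$
This quadratic has leading coefficient $1/\kappa-1>0$. It is nonpositive at zero, because $\kappa\ge t^2$ and $\tilde p(1-\tilde p)\ge p(1-p)$. Thus $F$ is strictly concave and then strictly convex, where either part may be empty. The boundary conditions force $F<0$ on $(0,z_*)$. ∎

We also need
$$p\,tJ(\tilde p,r)\le\kappa_*(r).\tag{7}$$
To see this, write $K(\tilde p,z)=d(\omega y\|y)$ with $y=1-\tilde p$ and $\omega=1-\tilde pz$. For fixed $\omega\in[0,1]$, this is nonnegative, convex in $y$ and zero at $y=0$, so it is nondecreasing in $y$. Hence $\tilde pJ(\tilde p,r)\le(1-q)J(1-q,r)$. Combining this with $p/\tilde p\le1/(1-q)$ gives (7).

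*Lower bounds.* Using $J(p,\cdot)\le1/p$ and letting $p\to1$ in (1) gives $\kappa(r)\ge\kappa_*(r)$. In particular, $\kappa(r)=\eta>t^2$ for $r\ge r_c$.

For $r<r_c$, take $p=1/2$ and $z=J(1/2,r)$. The power series of $K(1/2,z)$ has nonnegative coefficients, so $K(1/2,z)/z^2$ is nondecreasing. If $\kappa<t^2$, it follows that $\kappa K(1/2,tz/\kappa)\ge(t^2/\kappa)r>r$, violating (5).

*Upper bound.* Let $\kappa=\max\{2t^2,\kappa_*(r)\}$. We may assume $t^2\le1/2$, as otherwise $\kappa>\eta$. Then $1-y^2\le(1-t^2y^2)^2$, which for $y=2p-1$ reads $p(1-p)\le4\tilde p^2(1-\tilde p)^2$.

Put $z=J(\tilde p,r)$. By (7), $tz/\kappa\le1/p$. Bounding KL by $\chi^2$ and then using Pinsker's inequality, we obtain
$$\kappa K(p,tz/\kappa)\le\frac{p(1-p)t^2z^2}\kappa\le2\tilde p^2(1-\tilde p)^2z^2\le K(\tilde p,z)\le r.$$

*Monotonicity and the limit at zero.* Monotonicity follows from Lemma 2. Fix $\kappa>t^2$. By (6), the second derivative of $\kappa K(p,tz/\kappa)$ is at most $(t^2/\kappa)(1+O(z))$ times that of $K(\tilde p,z)$, uniformly in $p$. Also, $J(\tilde p,r)\to0$ uniformly as $r\downarrow0$. So $\kappa$ is admissible for small $r$.

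*Strict inequality below $r_c$.* Let $r<r_c$, so that $\kappa_*(r)<\eta$. By (4) and (7), the left side of (5) extends continuously to $(\kappa,p)\in[\kappa_*(r),\eta]\times[0,1]$. It vanishes at $p\in\{0,1\}$. At $\kappa=\eta$ it is strictly below $r$ for all other $p$, by Lemma 2 applied with $r_c$. By compactness, some $\kappa<\eta$ is admissible. ∎

## Appendix C. Proof of Theorem 3

Throughout, $m=\lceil\kappa'n\rceil$ with $\kappa'>t^2$. Let $\Psi(a)=a-\log(1+a)$. The first inequality below is a form of Wielandt's inequality.

**Lemma 3.** If $v\in\mathcal V_P$ and $\mathbb E_Pf=0$, then $\langle v,f\rangle^2\le t^2\,\mathbb E_P[(1+v)f^2]$. If also $f>-1$, then
$$\Psi(\langle v,f\rangle)\le t^2\,\mathbb E_P[(1+v)\Psi(f)].$$

*Proof.* Put $\ell=1+v$, $a=\langle v,f\rangle$ and $c=(1+t)\min\ell$. Then $|\ell-c|\le t\ell$, so
$$|a|=|\mathbb E_P[(\ell-c)f]|\le t\,\mathbb E_P[\ell|f|].$$
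Since $\mathbb E_P[\ell(1+sf)]=1+sa$, the Cauchy–Schwarz inequality gives, whenever $1+sf>0$,
$$\frac{a^2}{1+sa}\le t^2\,\mathbb E_P\frac{\ell f^2}{1+sf}.$$
Taking $s=0$ proves the first claim. The second follows from $\Psi(a)=\int_0^1\frac{sa^2}{1+sa}\,ds$. ∎

**Lemma 4.** For each $u_1\in(0,1/2)$ and all large $n$, $m$ dominates $n$ at every level in $[u_1,1-u_1]$.

*Proof.* Let $G$ be standard normal and put $\mathcal N(u)=\max\{\mathbb E[\psi G]:0\le\psi\le1,\ \mathbb E\psi=u\}$. This function is concave and symmetric about $1/2$. Fix $\tau\in(0,1/2)$ with
$$4B\sqrt\tau<(\sqrt{\kappa'}-t)\,\mathcal N(u_1).$$
It suffices to verify (3) eventually along an arbitrary sequence of instances with $n\to\infty$ and $f\ne0$.

Splitting letters changes neither side of (3). We may therefore choose disjoint sets $A_-,A_+$ of probability $\tau$ carrying the smallest and the largest values of $f$. Define $\bar f$ by replacing $f$ with its average on each of these sets, and rescale so that $\mathbb E_P\bar f^2=1$. Then $|\bar f|\le\tau^{-1/2}$. Comparing $f$ and $\bar f$ with a median of $f$ on $A_\pm$ gives
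$$\mathbb E_P|f-\bar f|\le2\tau(\max\bar f-\min\bar f)\le4\sqrt\tau.$$
Since $\bar f$ is a conditional expectation of $f$, the central limit theorem yields
$$I_m(u;f)\ge I_m(u;\bar f)=\sqrt m\,(\mathcal N(u)+o(1)).\tag{8}$$
Here and below we use that weak convergence with bounded second moments implies $L^1$ convergence of quantile functions, which gives uniformity in $u$.

By (2), $f-\bar f$ contributes at most $4B\sqrt{\tau n}$ to the left side of (3). For the remaining part, put
$$a_j=\langle v_j,\bar f\rangle/\sqrt n,\qquad S=\sum_ja_j,\qquad V=\sum_ja_j^2.$$
Then $|a_j|\le B/\sqrt n$ and $V\le B^2$. Lemma 3 gives $V\le t^2+(t^2/n)\sum_j\langle v_j,\bar f^2\rangle$, where the last term is centred with variance at most $B^2/n$. Thus $(V-t^2)_+\to0$ in probability.

For real $s$, (2) gives
$$1=\mathbb E\prod_j(1+\mathrm isa_j)=\mathbb E\,e^{\mathrm isS+s^2V/2}+o(1).$$
With $G$ independent of $Y$, the variable $S'=S+\sqrt{(t^2-V)_+}\,G$ therefore has characteristic function tending to $e^{-s^2t^2/2}$. Its second moment is bounded, so $\mathbb E[\phi S]=\mathbb E[\phi S']\le t\mathcal N(u)+o(1)$.

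The left side of (3) is thus at most $\sqrt n\,(t\mathcal N(u)+4B\sqrt\tau+o(1))$. By the choice of $\tau$, this is eventually below (8). ∎

**Lemma 5.** For each $\alpha\in(0,1/2]$ there is $L(\alpha)$ such that the following holds for all large $n$, uniformly over $L\ge L(\alpha)$ and over laws $P,R$ of full support. If a private test satisfies $\mathbb E_{W_P}\phi\ge\alpha$ and $\mathbb E_{W_R}\phi\le e^{-L}$, then some raw test satisfies $\mathbb E_{P^m}\psi\ge1-\alpha$ and $\mathbb E_{R^m}\psi\le e^{-L}$.

*Proof.* Let $\kappa''=(t^2+\kappa')/2$. Choose $\lambda\in(0,1)$ so close to one that $\Psi(a)\le(\kappa''/t^2)\Psi(\lambda a)$ on $[-\eta,B]$. Constants $C$ below depend only on $\alpha,\kappa',\epsilon_{\rm dp}$. Put
$$f=R/P-1,\qquad R'=(1+\lambda f)P,\qquad D=D(P\|R')=\mathbb E_P\Psi(\lambda f).$$
Let $a_i=\langle v_i,f\rangle=\mathbb E_Rv_i\in[-\eta,B]$. By Lemma 3,
$$\log\frac{W_P}{W_R}(Y)=\sum_i(\Psi(a_i)-a_i)\le\kappa''nD+\sum_i\langle v_i,\kappa''\Psi(\lambda f)-f\rangle.$$
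We have $|\langle v_i,\Psi(\lambda f)\rangle|\le BD$. Also $a_i^2\le C\Psi(\lambda a_i)\le CD$, again by Lemma 3. By (2), the last sum is therefore centred with variance at most $Cn(D^2+D)$.

The assumptions on $\phi$ imply that $\log(W_P/W_R)$ exceeds $L-\log(2/\alpha)$ with $W_P$-probability at least $\alpha/2$. Chebyshev's inequality now gives
$$L\le(\kappa''+Cn^{-1/2})\,nD+C\sqrt{nD}+C.\tag{9}$$

On the raw side, replace each observation with probability $1-\lambda$ by a fresh draw from the known law $P$. This maps the pair $(P,R)$ to $(P,R')$. Under $P^m$, the statistic $\sum_j\log(P/R')(X_j)$ has mean $mD$. Its variance is at most $CmD$, because $\log^2(1+a)\le C\Psi(a)$ for $a\ge-\lambda$. So it is at least $mD-C\sqrt{mD}$ with probability at least $1-\alpha$.

By (9), $nD$ is large when $L$ is large. Since $\kappa''<\kappa'$, (9) then gives $L\le mD-C\sqrt{mD}$ for large $n$ and $L$. Let $\psi$ reject when the statistic is at least $L$. This event has probability at most $e^{-L}$ under $(R')^m$. ∎

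*Proof of Theorem 3.* We may assume $\varepsilon+\delta<1$. Put
$$u_0=\min\{\gamma,1/4,e^{-L(1/2)}\},\qquad u_1=\min\{u_0,e^{-L(u_0)}\}.$$
Let $\phi$ be the private test. The following cases are exhaustive.

*Case 1: both $\varepsilon,\delta\ge u_1$.* Apply Lemmas 4 and 1.

*Case 2: one is below $u_1$ and the other exceeds $u_0$.* By symmetry, suppose $\varepsilon<u_1$ and $\delta>u_0$. The power of $\phi$ is at least $\gamma\ge u_0$. Lemma 5 with $P=P_1$, $R=P_0$ and $\alpha=u_0$ gives a raw test of size at most $\varepsilon$ and power at least $1-u_0>1-\delta$.

*Case 3: both $\varepsilon,\delta\le u_0$.* Choose $\theta\in(0,1)$ with $\mathbb E_{W_{P_\theta}}\phi=1/2$. Apply Lemma 5 with $P=P_\theta$ and $\alpha=1/2$, first to $\phi$ with $R=P_0$, and then to $1-\phi$ with $R=P_1$.

Let $\psi$ be the raw likelihood-ratio test with $\mathbb E_{P_\theta^m}\psi=1/2$. Among tests with $P_\theta^m$-mean at least $1/2$, the Neyman–Pearson lemma shows that $\psi$ minimises the $P_0^m$-mean and $1-\psi$ minimises the $P_1^m$-mean. The errors of $\psi$ are therefore at most $\varepsilon$ and $\delta$. ∎

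## Appendix D. Upper Bounds in Theorem 2

For $r\ge r_c$, the upper bound follows from Theorem 1. Fix $0<r<r_c$ and write $\kappa=\kappa(r)\in[t^2,\eta]$.

### A. Reduction to randomised response

**Lemma 6.** Let $\phi$ be a private test with $\mathbb E_{W_P}\phi=u=e^{-L}$, where $L\le nr$. Put $h=\frac1{nu}\mathbb E[\phi\sum_iv_i]$. Then
$$\|h\|_\infty\le B\sqrt{2L/n},\qquad n\kappa\,\mathbb E_P\Phi(1+h/\kappa)\le L.$$
In particular, $h\ge-\kappa$.

*Proof.* We may assume $h\ne0$. Note that $\mathbb E_Ph=0$.

*Step 1: reduction to one user.* For a function $h'$, let $c(h')$ be the minimum of $D(\rho\|\nu)$ over laws $\nu,\rho$ on the vertices of $\mathcal V_P$ with means $0$ and $h'$ respectively. Set $c(h')=\infty$ if no such laws exist. The function $c$ is convex and lower semicontinuous. By the Gibbs variational formula, its conjugate is
$$c^*(g)=\max_\nu\log\mathbb E_\nu e^{\langle v,g\rangle}.$$

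Linear programming duality provides $g'$ with
$$e^{\langle v,g\rangle}\le e^{c^*(g)}+\langle v,g'\rangle$$
at every vertex, and hence on all of $\mathcal V_P$ by convexity. Multiplying over the users and applying (2) gives $\mathbb E\exp\sum_i\langle v_i,g\rangle\le e^{nc^*(g)}$.

Jensen's inequality under the law $\phi W_P/u$ now yields $n\langle h,g\rangle\le L+nc^*(g)$ for every $g$. By Fenchel duality, $c:=c(h)\le L/n$.

Let $\nu,\rho$ attain $c$. Pinsker's inequality gives $\|h\|_\infty\le B\|\rho-\nu\|_1\le B\sqrt{2c}$, which is the first claim. On the support of $\nu$, define the private channel $T(v|x)=\nu(v)(1+v(x))$ and the weight $w=\rho/\nu$. Then
$$\sum_vT(v|x)w(v)=1+h(x),\qquad \mathbb E_{TP}\Phi(w)=c\le r.$$
It remains to show that $\kappa\mathbb E_P\Phi(1+h/\kappa)\le c$.

*Step 2: rearrangement.* Give each output $v$ an interval of length $\min_xT(v|x)$, and arrange these intervals in increasing order of $w$ to fill $[0,M]$. Then $w$ becomes a nondecreasing step function. Each row $T(\cdot|x)$ becomes a density $1+Bs_x$, where $0\le s_x\le1$ and $\int s_x=\sigma:=(1-M)/B$. Since $h\ne0$, we have $0<\sigma<M$.

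By sliding an interval of length $\sigma$ across $[0,M]$, we find one, $A_x$, with $\int_{A_x}w=\int s_xw$. It satisfies
$$\int_{A_x}\Phi(w)\le\int s_x\Phi(w).$$
If $w$ is constant on $A_x$, this is Jensen's inequality. Otherwise, subtract from $\Phi$ the affine function that agrees with it at the extreme values of $w$ on $A_x$. This changes both sides equally and leaves an integrand that is nonpositive on $A_x$ and nonnegative elsewhere.

Let $A_\circ=[M-\sigma,\sigma]$ if $\sigma>M/2$, and $A_\circ=\emptyset$ otherwise. Every $A_x$ contains $A_\circ$, and $A_x\setminus A_\circ$ has measure $\sigma'=\min\{\sigma,M-\sigma\}$. Let $\Omega(x)$ be the average of $w$ on $A_x\setminus A_\circ$. Put
$$b=1+B\mathbf 1_{A_\circ},\qquad a=B\sigma',\qquad\bar\omega=\mathbb E_P\Omega.$$
Then $1+h=\int bw+a\Omega$. Together with Jensen's inequality, this gives
$$\int bw+a\bar\omega=1,\qquad h=a(\Omega-\bar\omega),\qquad\int b\,\Phi(w)+a\,\mathbb E_P\Phi(\Omega)\le c.\tag{10}$$
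All values of $\Omega$ lie between the averages of $w$ on $A_-=[0,\sigma']$ and on $A_+=[M-\sigma',M]$. Up to endpoints, $A_-$, $A_\circ$ and $A_+$ are disjoint.

*Step 3: reduction to two values.* Let $G(\omega)=\kappa\Phi(1+a(\omega-\bar\omega)/\kappa)$, and let $\omega_0<\omega_1$ be the extreme values of $\Omega$. We claim that some two-valued $\Omega'$ in $[\omega_0,\omega_1]$ satisfies
$$\mathbb E\Omega'=\bar\omega,\qquad\mathbb E\Phi(\Omega')=\mathbb E\Phi(\Omega),\qquad\mathbb EG(\Omega')\ge\mathbb EG(\Omega).\tag{11}$$

Assume that $\Omega$ takes at least three values, since otherwise there is nothing to prove. By strict convexity of $\Phi$ and continuity, there is a law on $\{\omega_0,\zeta\}$, with $\bar\omega<\zeta<\omega_1$, satisfying the two equalities. If $G(\omega_0)=\infty$, this law satisfies (11). Otherwise, the ratio
$$\frac{G''(\omega)}{\Phi''(\omega)}=\frac{a^2\omega}{\kappa+a(\omega-\bar\omega)}$$
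is monotone on $(\omega_0,\omega_1)$.

Suppose it is nonincreasing. Choose $H(\omega)=c_0+c_1\omega+c_2\Phi(\omega)-G(\omega)$ with $H(\omega_0)=H(\zeta)=H'(\zeta)=0$, which is possible because $\Phi$ is strictly convex. By Rolle's theorem, $H''$ vanishes at some $\zeta'\in(\omega_0,\zeta)$. Since $H''/\Phi''$ is nondecreasing, $H$ is concave to the left of $\zeta'$ and convex to its right.

The double zero at $\zeta$ gives $H\ge0$ on $[\zeta',\omega_1]$, and concavity then gives $H\ge0$ on $[\omega_0,\zeta']$. Thus $\mathbb EH(\Omega)\ge0=\mathbb EH(\Omega')$, which proves (11). If the ratio is nondecreasing, use a law on $\{\zeta,\omega_1\}$ and the mirror-image argument.

*Step 4: a binary-input channel.* Let $\Omega'$ take the values $\omega_+>\omega_-$ with probabilities $p_+=p$ and $p_-=1-p$. The densities $T_\pm=b+B\mathbf 1_{A_\pm}$ form a private channel with two inputs. Define
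$$w'=\frac{w+Bp_\pm\omega_\pm}{1+Bp_\pm}\ \text{ on }A_\pm,\qquad w'=w\ \text{ elsewhere}.$$
By (10), (11) and convexity, under the density $pT_++(1-p)T_-$ we have $\mathbb Ew'=1$ and $\mathbb E\Phi(w')\le c$. The average of $w'$ is at least $\omega_+$ on $A_+$ and at most $\omega_-$ on $A_-$. Hence
$$\int(T_+-T_-)w'\ge a(\omega_+-\omega_-).$$

As in [10], this channel factors through randomised response. Explicitly, $T_\pm=(1-q)U_\pm+qU_\mp$ for the probability densities $U_\pm=((1-q)T_\pm-qT_\mp)/t$.

Put $z=\int(U_+-U_-)w'$. Then $tz\ge a(\omega_+-\omega_-)$. Since $pT_++(1-p)T_-=\tilde pU_++(1-\tilde p)U_-$, Jensen's inequality and (4) give $K(\tilde p,z)\le c\le r$. Finally, by (11) and Lemma 2,
$$\kappa\mathbb E_P\Phi(1+h/\kappa)\le\kappa K\Big(p,\frac{a(\omega_+-\omega_-)}\kappa\Big)\le\kappa K(p,tz/\kappa)\le K(\tilde p,z)\le c.\qquad∎$$

### B. Construction of the raw test

**Lemma 7.** Let $\kappa'>\kappa$ and $m=\lceil\kappa'n\rceil$. There is $L_0=L_0(r,\kappa',\epsilon_{\rm dp})>0$ such that $m$ dominates $n$ at every level $u=e^{-L}$ with $L_0\le L\le nr$.

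*Proof.* With $h$ as in Lemma 6, the left side of (3) equals $un\langle h,f\rangle$, and $-\kappa\le h\le B$. Constants below depend only on $r,\kappa',\epsilon_{\rm dp}$.

Put $\lambda=\sqrt{\kappa/\kappa'}<1$ and $\vartheta=n\kappa/(\lambda m)\le\lambda$. The ratio $\Phi(1+\lambda x)/\Phi(1+x)$ is below $\lambda$ for $x\ne0$ and tends to $\lambda^2$ at zero. By compactness, there is $\gamma>0$ with
$$\Phi(1+\lambda x)\le(1-4\gamma)\lambda\,\Phi(1+x)\qquad\text{on }[-1,B/\kappa].$$

Let $\xi=\operatorname{sign}f-\mathbb E_P\operatorname{sign}f$, so that $|\xi|\le2$, $\mathbb E_P\xi^2\le1$ and $\langle\xi,f\rangle=\mathbb E_P|f|$. Let $s=c_0\sqrt{L/m}$ with $c_0^2=\min\{\gamma,\kappa'/(16r)\}$, so that $s\le1/4$. Define
$$g=\vartheta\,\frac{\lambda h}\kappa+(1-\vartheta)s\xi=\frac nmh+(1-\vartheta)s\xi.$$
Then $\mathbb E_Pg=0$, $1+g\ge\min\{1-\lambda,1/2\}$ and $|\log(1+g)|\le C\sqrt{L/m}$. Convexity, Lemma 6 and $\Phi(1+x)\le x^2$ give
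$$m\,\mathbb E_P\Phi(1+g)\le(1-4\gamma)L+ms^2\le(1-3\gamma)L.$$

Let $\hat P=(1+g)P$ and $\Lambda=\sum_{j\le m}\log(1+g(X_j))$. Under $\hat P^m$, the variable $\Lambda$ has mean at most $(1-3\gamma)L$ and variance at most $CL$.

Let $\chi$ equal one below $(1-2\gamma)L$, equal zero above $(1-\gamma)L$, and be linear in between. For large $L$, Chebyshev's inequality gives $Z:=\mathbb E_{\hat P^m}\chi(\Lambda)\ge1/2$. Hence
$$\psi=\frac{u\,e^\Lambda\chi(\Lambda)}Z\le2e^{-\gamma L}\le1$$
is a test with $\mathbb E_{P^m}\psi=u$.

Put $Z(x)=\mathbb E_{\hat P^m}[\chi(\Lambda)\mid X_1=x]$. Since $\chi$ is $1/(\gamma L)$-Lipschitz, $|Z(x)-Z|\le C/\sqrt{mL}$. By symmetry of $\psi$ in its arguments,
$$\frac1u\,\mathbb E_{P^m}\Big[\psi\sum_jf(X_j)\Big]=m\sum_x\hat P(x)f(x)\frac{Z(x)}Z\ge m\langle g,f\rangle-C\sqrt{m/L}\;\mathbb E_P|f|.$$
Finally,
$$m\langle g,f\rangle\ge n\langle h,f\rangle+(1-\lambda)c_0\sqrt{mL}\;\mathbb E_P|f|.$$
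For large $L$, the last term absorbs the error, and (3) follows. ∎

### C. Completion of the proof

Let $\kappa'>\kappa(r)$, and suppose that $\varepsilon_n\ge e^{-nr}$ for large $n$ and $\limsup\varepsilon_n<1$. Take any pair and any private test with size at most $\varepsilon_n$ and Type II error $\delta$. Here $\delta>0$, because every transcript has positive probability. For large $n$, the same errors are attainable with $\lceil\kappa'n\rceil$ raw samples:

- If $1-\delta\le\varepsilon_n$, use a constant test.
- If $\varepsilon_n<1-\delta\le e^{-L_0}$, use Lemmas 7 and 1.
- If $1-\delta>e^{-L_0}$, both errors are bounded away from one, so Theorem 3 applies.

The required size of $n$ does not depend on the pair or the protocol. Hence $\limsup m_n(\varepsilon_n)/n\le\kappa(r)$. This proves the upper bound for $\varepsilon_n=e^{-nr}$. For subexponential $\varepsilon_n$, let $r\downarrow0$ and use Proposition 1. ∎

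## Appendix E. Proof of Corollary 2

Write $N=n^{\rm LDP}(\varepsilon,\delta)$.

(a) Theorem 1 gives $n(\varepsilon,\delta)\le\lceil\eta N\rceil$. Equivalently, $\eta N>n(\varepsilon,\delta)-1$, which is the stated bound.

Given $k\ge1$, put $N_k=\lfloor(k-1)/\eta\rfloor+1$, so that $\lceil\eta N_k\rceil=k$. The example in Appendix A gives a Bernoulli pair and errors attainable by $N_k$ users but not by $k-1$ raw samples. Theorem 1 then shows that $n(\varepsilon,\delta)=k$, and the bound forces $N=N_k$.

(b) Take $\kappa'=(t^{-2}-\gamma)^{-1}$. After adding silent users if necessary, Theorem 3 gives $n(\varepsilon,\delta)\le\kappa'\max\{N,n_0\}+1$, which implies the bound.

For sharpness, fix $\varepsilon+\delta<1$ and test $\mathrm{Bern}(1/2)$ against $\mathrm{Bern}(1/2+\Delta)$. By the central limit theorem, $n(\varepsilon,\delta)\sim c/\Delta^2$ as $\Delta\to0$, for some $c=c(\varepsilon,\delta)>0$. Randomised response replaces $\Delta$ by $t\Delta$, so $N\le(t^{-2}+o(1))\,n(\varepsilon,\delta)$. ∎
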